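# Rates of model reduction in continuum regression.

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear regression with random $x$ can be reduced stepwise to a regression on $k$ linear combinations of the explanatory variables. For the population partial least squares combinations, the worst-case excess residual variance is asymptotic to $1/(4k^2)$, in units of $\lambda_{\max}(\Sigma)\beta'\beta$. We determine how far this can be improved by continuum regression with a fixed parameter $\gamma>0$. When the criterion is applied to the residual covariance matrix, as proposed by Helland, the worst case is asymptotic to $(2\gamma-1)^2/(4k^2)$ for $\gamma>1/2$, of exact order $k^{-4}$ for $\gamma=1/2$, and geometrically small for $\gamma<1/2$. In the original form of Stone and Brooks it is geometrically small for $\gamma<1$ and asymptotic to $(\gamma-1)/(4k)$ for $\gamma>1$. For both forms and every $\gamma$ we also find the exact worst-case geometric rate under a bound on the condition number. The lower bounds come from explicit models. The results concern approximation error, and the cost of estimating the combinations is not included.

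KEYWORDS AND PHRASES: condition number; conjugate gradients; continuum regression; lower bound; model reduction; partial least squares regression; rate of convergence.

## 1 Introduction.

Consider the regression model

$$y=\beta'x+\epsilon,\tag{1}$$

where the $p$-vector $x$ has mean zero and positive definite covariance matrix $\Sigma$, and $\epsilon$ has mean zero and variance $\sigma^2$ and is uncorrelated with $x$. If $x$ is replaced by $k$ linear combinations $R_k'x$, the residual variance of the best linear predictor rises to $\sigma^2+e_k$, where

$$e_k=\beta'Q_k\beta,\qquad Q_k=\Sigma-\Sigma R_k(R_k'\Sigma R_k)^{-1}R_k'\Sigma .\tag{2}$$

For a fixed $R_k$ and least squares on $n>k+1$ multinormal observations, Helland (2000, Theorem 2) gives the expected squared prediction error

$$PRE_k=(\sigma^2+e_k)\frac{n-1}{n-k-1}.\tag{3}$$

Every component thus has a price, and one wants $e_k$ to fall quickly.

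Helland builds $R_k$ one column at a time and arrives at his Condition P, under which $R_k$ spans the Krylov space of population partial least squares (PLS). He argues that this choice is nearly optimal at each step. In Remark 4 of his Section 4 he also writes down a family of competitors, indexed by a parameter $\gamma$, and connects it with the continuum regression of Stone and Brooks (1990). The value $\gamma=1$ gives PLS, the limit $\gamma\to0$ gives least squares, and large values lean towards principal components. We ask how much faster than under Condition P the error can be guaranteed to fall within this family.

For PLS the answer is classical, because PLS is the conjugate gradient method (see Helland, 1988). The worst value of $e_k/(\lambda_{\max}\beta'\beta)$ is $(2k+1)^{-2}$, and the order $k^{-2}$ cannot be improved by a method that sees $\Sigma$ only through $k$ matrix-vector products (Nemirovsky, 1992). If the condition number of $\Sigma$ is at most $\kappa$, the worst-case reduction factor per step is asymptotically $\{(\sqrt\kappa-1)/(\sqrt\kappa+1)\}^2$ (Greenbaum, 1997). Blazère et al. (2014) develop the underlying polynomial theory in statistical terms.

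Less is known for $\gamma\ne1$. The relation to ridge regression was worked out by Sundberg (1993), Björkström and Sundberg (1999) and Jung (2018), and large sample properties by Chen and Cook (2010). The closest results on approximation are those of Björkström (2010), who shows that a class of iterated regression methods fits at least as well as principal component regression, and of Zhou (2019, Proposition 2), who gives convergence without a rate in the functional case. We know of no earlier worst-case rate in $k$. One difficulty is that each step is a nonconvex maximization, whose solution uses a ridge constant depending on all earlier steps.

Helland's form of the criterion and that of Stone and Brooks are sometimes treated as interchangeable; see also Zhou (2019, Section 3.1). They turn out to have different rates. The table shows the worst value of $e_k/(\lambda_{\max}\beta'\beta)$ over models of all dimensions, for fixed $\gamma$ and $k\to\infty$.

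| | Helland's form | Stone and Brooks' form |
|---|---|---|
| $0<\gamma<1/2$ | geometric | geometric |
| $\gamma=1/2$ | exact order $k^{-4}$ | geometric |
| $1/2<\gamma<1$ | $\sim(2\gamma-1)^2/(4k^2)$ | geometric |
| $\gamma=1$ (PLS) | $\sim1/(4k^2)$ | $\sim1/(4k^2)$ |
| $\gamma>1$ | $\sim(2\gamma-1)^2/(4k^2)$ | $\sim(\gamma-1)/(4k)$ |

In Helland's family, therefore, only the constant of Condition P can be improved until $\gamma$ reaches $1/2$. In the family of Stone and Brooks, PLS is itself the critical point.

In Section 2 we introduce coordinates in which both forms become explicit, and in Section 3 we use them to construct models with a prescribed error curve. Sections 4 to 6 establish the table. Section 7 gives the exact rate for a bounded condition number, and Section 8 returns to the prediction error.

## 2 Two conditions for stepwise reduction.

Fix $\gamma>0$ and assume $\beta\neq0$. Start with $R_0$ empty and $Q_0=\Sigma$. As long as $e_j>0$, put $R_{j+1}=(R_j\ d_j)$, where $d_j$ is chosen by means of the criterion

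$$T_j(d)=(\beta'Q_jd)^2(d'Q_jd)^{\gamma-1}(d'd)^{-\gamma}.\tag{4}$$

We set $T_j(d)=0$ when $Q_jd=0$. Since $T_j(d)\le e_j(d'Q_jd/d'd)^\gamma$, the criterion is continuous on the unit sphere.

**Condition H:** $d_j$ maximizes $T_j$ among all unit vectors.

**Condition S:** $d_j$ maximizes $T_j$ among the unit vectors with $R_j'\Sigma d=0$.

The first is Helland's proposal. The constraint in the second implies $Q_jd=\Sigma d$, so it is the population version of the definition of Stone and Brooks. For $\gamma=1$ both put $d_j$ in $\mathrm{span}(\Sigma\beta,\Sigma R_j)$, and both give the Krylov spaces of Condition P.

In either case the maximum is positive, as is seen by trying $d\propto\Sigma^{-1}Q_j\beta$. Hence $d_j\notin\mathrm{span}(R_j)$, and the process stops after $m\le p$ steps with $e_m=0$. We put $e_k=0$ for $k>m$. Our main object is

$$W_k=\sup\frac{e_k}{\lambda_{\max}(\Sigma)\,\beta'\beta},\tag{5}$$

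where the supremum is over all $p$, $\Sigma$ and $\beta$, and over all choices among tied maximizers. Multiplying $\Sigma$ or $\beta$ by a positive constant changes neither the spaces nor this ratio.

It is convenient to replace $\gamma$ by

$$r=\frac1\gamma-1\ \text{ under Condition H},\qquad r=\frac2\gamma-1\ \text{ under Condition S}.\tag{6}$$

Always $r>-1$. Write

$$g_j=Q_j\beta,\qquad \Delta_j=e_j-e_{j+1},\qquad \rho_j=d_j'Q_jd_j,\qquad a_j=(g_j'd_j)^{-2},$$

and choose the sign of $d_j$ so that $g_j'd_j>0$. From $Q_j-Q_{j+1}=Q_jd_jd_j'Q_j/\rho_j$ we get $a_j\Delta_j=1/\rho_j$. Also $\rho_j\le\lambda_{\max}$.

For $f=(f_0,\dots,f_{m-1})$, with $f_i=0$ for $i\ge m$, define the quadratic forms

$$D_j(f)=\sum_{i=j}^{m-1}\frac{(f_i-f_{i+1})^2}{\Delta_i},\tag{7}$$

$$M_j(f)=\begin{cases}\sum_{i=j}^{m-1}a_i(f_i+rf_{i+1})^2&\text{under Condition H},\\[1mm]\sum_{i=j}^{m-1}a_i(f_i-f_{i+1})(f_i+rf_{i+1})&\text{under Condition S}.\end{cases}\tag{8}$$

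Let $D=D_0$, $M=M_0$ and $\tau_j=a_j^\gamma\Delta_j^{\gamma-1}$.

**Lemma 1.**

*(a) The equations $f_j=g_j'v$ define a linear bijection $v\mapsto f$ from $\mathrm{span}(R_m)$ onto $\mathbb R^m$. It takes $\beta$ to $e=(e_0,\dots,e_{m-1})$.*

*(b) We have $v'\Sigma v=D(f)$ and $v'v=M(f)$. In particular, $\lambda_{\min}M\le D\le\lambda_{\max}M$.*

*(c) Whenever $f_j\ne0$,*

$$M_j(f)^\gamma D_j(f)^{1-\gamma}\ge\tau_jf_j^2.\tag{9}$$

**Proof.**

The vectors $u_j=\rho_j^{-1/2}\Sigma^{-1}Q_jd_j$ result from orthonormalizing $d_0,d_1,\dots$ in the inner product given by $\Sigma$. We have

$$g_j-g_{j+1}=\frac{Q_jd_j}{\rho_j\sqrt{a_j}}=\sqrt{\Delta_j}\,\Sigma u_j .$$

The coefficient of $u_j$ in $v$ is therefore $(f_j-f_{j+1})/\sqrt{\Delta_j}$. Since $e_m=0$ means $\beta\in\mathrm{span}(R_m)$, this proves (a). It also shows that $v'Q_jv=D_j(f)$.

The gradient of $\log T_j$ at $d_j$, divided by $2\gamma$, equals

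$$\frac1\gamma\Big\{\sqrt{a_j}\,g_j+(\gamma-1)\frac{Q_jd_j}{\rho_j}\Big\}-d_j=\sqrt{a_j}\,\{g_j+(\gamma^{-1}-1)g_{j+1}\}-d_j.\tag{10}$$

Under Condition H it vanishes. Both $g_j$ and $g_{j+1}$ are orthogonal to the columns of $R_j$, so the $d_j$ are orthonormal. Hence $v'v=\sum_j(d_j'v)^2=M(f)$.

Under Condition S we have $u_j=d_j/\sqrt{\rho_j}$. Let $v_j$ be the part of $v$ along $u_j,\dots,u_{m-1}$, so that $v_j=v_{j+1}+\sqrt{a_j}(f_j-f_{j+1})d_j$. The vector (10) lies in $\mathrm{span}(\Sigma R_j)$ and is thus orthogonal to $v_{j+1}$. Since $g_j'v_{j+1}=g_{j+1}'v_{j+1}=f_{j+1}$, this gives $d_j'v_{j+1}=\sqrt{a_j}f_{j+1}/\gamma$. Consequently

$$v_j'v_j-v_{j+1}'v_{j+1}=a_j(f_j-f_{j+1})^2+\frac2\gamma a_j(f_j-f_{j+1})f_{j+1},$$

which is the $j$th term of $M(f)$. Summation proves (b).

For (c), note that $T_j(v)=f_j^2D_j(f)^{\gamma-1}M(f)^{-\gamma}$. Keep $f_j,\dots,f_{m-1}$ fixed. Under Condition H the least value of $M(f)$ is $M_j(f)$, since $f_0,\dots,f_{j-1}$ can be chosen to make the first $j$ squares vanish. Under Condition S the constraint says that $f_0=\dots=f_j$, and then $M(f)=M_j(f)$. Now (9) follows from $T_j(v)\le T_j(d_j)=1/\tau_j$.

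$\diamond$

**Remarks.**

1. For $\gamma\le1$ both conditions end, after the same number of steps, in the smallest $\Sigma$-invariant space $\mathcal E$ containing $\beta$. This is the space of Helland's model with relevant components. Indeed, if $\mathrm{span}(R_j)\subseteq\mathcal E$, then removing from $d$ a component orthogonal to $\mathcal E$ preserves the constraint and increases any positive value of $T_j$. So $\mathrm{span}(R_m)\subseteq\mathcal E$. By (10) every $d_j$ lies in $\mathrm{span}(\Sigma R_m)$, so $\mathrm{span}(R_m)$ is invariant and equals $\mathcal E$.

2. Under Condition H with $\gamma\ne1$, the vanishing of (10) gives $Q_k\beta=(-1/r)^k(I-P_k)\Sigma\beta$, where $P_k$ is the orthogonal projection on $\mathrm{span}(R_k)$. This is a first indication that $r=1$ is a threshold.

## 3 Models with a prescribed error curve.

We now reverse Lemma 1. The idea of prescribing a convergence curve and building a matrix to fit it is known for Krylov methods; see Hestenes and Stiefel (1952), Greenbaum et al. (1996) and Meurant (2020). The additional task here is to show that the intended directions are global maximizers of (4).

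Let arbitrary positive numbers $\Delta_j$ and $a_j$, $0\le j<m$, be given. Define $D_j$, $M_j$ and $\tau_j$ as above, and put $e_j=\sum_{i\ge j}\Delta_i$. If $M$ is positive definite, choose linear coordinates $v$ on $\mathbb R^m$ in which $M(f)=v'v$. Define $\Sigma$ by $v'\Sigma v=D(f)$, and let $\beta$ correspond to $f=e$. We call this the *associated model*.

We call the numbers *admissible* if $M$ is positive definite and (9) holds strictly whenever $f_j\ne0$ and $(f_{j+1},\dots,f_{m-1})\ne0$.

**Lemma 2.**

*For admissible numbers, the condition in question determines the spaces $\mathrm{span}(R_j)$ uniquely in the associated model, and the errors (2) are the prescribed $e_j$.*

**Proof.**

Let $L_j=\{f:f_i=0\text{ for }i\ge j\}$, and suppose that $\mathrm{span}(R_j)=L_j$. The $D$-orthogonal complement of $L_j$ is $\{f:f_0=\dots=f_j\}$. Hence $v'Q_jv=D_j(f)$ and $\beta'Q_jv=f_j$, and in particular $\beta'Q_j\beta=e_j$.

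As in the proof of Lemma 1(c), maximizing $T_j$ amounts to maximizing $f_j^2D_j^{\gamma-1}M_j^{-\gamma}$. This equals $1/\tau_j$ on $L_{j+1}\setminus L_j$ and is smaller elsewhere. So $\mathrm{span}(R_{j+1})=L_{j+1}$.

$\diamond$

**Lemma 3.**

*The numbers are admissible in each of the following cases, where the inequalities are required for $0\le j\le m-2$.*

*(a) Condition H, $\gamma\le1$, and $\tau_{j+1}>\max(1,r^2)\,\tau_j$.*

*(b) Condition S, $\gamma<1$, $a_{j+1}\ge r^2a_j$, and the numbers are admissible for Condition H with parameter $\gamma/2$, which has the same $r$. In this case the two forms in (8) satisfy $M^S\ge\frac{1-\gamma}{2-\gamma}M^H$.*

*(c) Either condition, $\gamma>1$, $M$ positive definite, and $(\gamma-1)a_j\Delta_j\lambda_{\max}<\gamma$ in the associated model.*

The proof is given in the Appendix. By Lemma 2, none of the lower bounds below depends on how ties are broken.

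## 4 The range of geometric convergence.

We begin with $r>1$. This means $\gamma<1/2$ under Condition H, where $1/r=\gamma/(1-\gamma)$, and $\gamma<1$ under Condition S, where $1/r=\gamma/(2-\gamma)$. No assumption is made on the small eigenvalues of $\Sigma$.

**Theorem 1.**

*Assume either condition, with $r>1$. There is a $c>0$, depending only on $\gamma$, such that for all $k\ge1$*

$$\frac ck\Big(\frac3{5r}\Big)^k\le W_k\le\frac1{2r^k}.$$

**Proof.**

For the upper bound, let $\lambda_{\max}=1$ and $e_k>0$. Take $f_j=(-r)^{k-j}$ for $j\le k$ and $f_j=0$ for $j>k$. Then $M(f)=a_k$ and $D(f)\ge r^{2k}/\Delta_0$, so $a_k\ge r^{2k}/\Delta_0$.

Next use (9) with $j=k$ and $f=e$. Since $D_k(e)=e_k\ge\Delta_k$ and $\gamma<1$, it gives $M_k(e)\ge a_ke_k^2$. All terms of $M(e)$ are positive, and the first is at least $a_0\Delta_0^2\ge\Delta_0$. Therefore

$$\beta'\beta=M(e)\ge\Delta_0+\frac{r^{2k}e_k^2}{\Delta_0}\ge2r^ke_k .$$

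For the lower bound, take $m=k+1$, $q=3/(5r)$, $\Delta_j=q^j$ and $a_j=q^{-2j}$. We first check admissibility under Condition H. Let $f_j=1$ and $f_{j+1}=t$. Then

$$t=\sum_{i>j}(f_i-f_{i+1})=\sum_{i>j}(-r)^{i-j-1}(f_i+rf_{i+1}).$$

Schwarz' inequality applied to the two sums gives $\Delta_jD_{j+1}\ge t^2(1-q)/q$ and $M_{j+1}/a_j\ge t^2(1-r^2q^2)/q^2$. With $z=rt$ it follows that

$$\Delta_jD_j\ge1+\frac1r\Big(-2z+\frac53z^2\Big),\qquad \frac{M_j}{a_j}\ge1+2z+\frac{25}9z^2 .$$

By Bernoulli's inequality,

$$\frac{M_j}{a_j}(\Delta_jD_j)^r\ge\Big(1+2z+\frac{25}9z^2\Big)\Big(1-2z+\frac53z^2\Big)=1+\frac{z^2}{27}(12-60z+125z^2).$$

This exceeds 1 for $z\ne0$. Since $r\gamma=1-\gamma$, raising to the power $\gamma$ gives (9) strictly. If $t=0$ but a later coordinate is nonzero, both $M_j/a_j$ and $\Delta_jD_j$ exceed 1. The numbers are thus admissible under Condition H, and by Lemma 3(b) also under Condition S.

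Put $\|f\|^2=\sum a_jf_j^2$. The triangle inequality gives $M^H(f)\ge(1-rq)^2\|f\|^2$ and $D(f)\le(1+q)^2\|f\|^2$. So $\lambda_{\max}$ is bounded uniformly in $k$, and by Lemma 3(b) the same holds under Condition S. Finally $e_j\le q^j/(1-q)$, so every term of $M(e)$ is bounded and $\beta'\beta=O(k)$, while $e_k=q^k$.

$\diamond$

## 5 Polynomial rates under Condition H.

Under Condition H the $d_j$ are orthonormal. Changing the sign of every second coefficient in this basis preserves the length of a vector $v$, but may greatly increase $v'\Sigma v$. The effect is described by the function

$$\Lambda_r(z)=\frac{(1+z)(1+rz)}{(1-z)(1-rz)}=\sum_{i\ge0}K_iz^i.\tag{11}$$

Here $K_0=1$ and $K_i=2(1+r)(1+r+\dots+r^{i-1})$ for $i\ge1$. All these coefficients are positive, since $r>-1$.

**Lemma 4.**

*Under Condition H, for every $f$,*

$$\sum_{j<m}\frac1{\Delta_j}\Big\{\sum_{i\ge0}K_i(f_{j+i}-f_{j+i+1})\Big\}^2\le\lambda_{\max}M(f).$$

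**Proof.**

Let $U$ be the nilpotent shift $(Uf)_j=f_{j+1}$. Put $F=(I-rU)^{-1}(I+rU)f$ and $\tilde f_j=(-1)^jF_j$. Then $\tilde f_j+r\tilde f_{j+1}=(-1)^j(f_j+rf_{j+1})$, so $M(\tilde f)=M(f)$. Moreover, $(-1)^j(\tilde f_j-\tilde f_{j+1})$ is the $j$th coordinate of $(I+U)F=\Lambda_r(U)(I-U)f$. The assertion is therefore $D(\tilde f)\le\lambda_{\max}M(\tilde f)$.

$\diamond$

**Theorem 2.**

*Assume Condition H.*

*(a) If $\gamma>1/2$, then $k^2W_k\to(2\gamma-1)^2/4$ as $k\to\infty$.*

*(b) If $\gamma=1/2$, then for all $k\ge2$*

$$\frac1{349(k+1)^4}\le W_k\le\frac9{4k^2(k^2-1)}.$$

**Proof.**

For the upper bounds, let $\lambda_{\max}=\beta'\beta=1$ and $e_k>0$. Then $e_0\le1$. Lemma 4 with $f=e$ gives

$$\sum_{j<k}\frac{X_j^2}{\Delta_j}\le1,\qquad X_j=\sum_{l=j}^{m-1}K_{l-j}\Delta_l.\tag{12}$$

*Upper bound in (a).* Here $|r|<1$, and $K_i\to2C$ with $C=(1+r)/(1-r)=1/(2\gamma-1)$. We may assume $e_k\ge k^{-3}$. Given $\varepsilon\in(0,1)$, choose $L\ge1$ such that $K_i\ge2C(1-\varepsilon)$ for $i\ge L$. Then $X_j\ge2C(1-\varepsilon)e_{j+L}$. Since

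$$\sum_{j=0}^{k-L}\log\frac{e_j}{e_{j+L}}\le L\log\frac{e_0}{e_k}\le3L\log k,$$

the set $J$ of indices $j\le k-L$ with $e_{j+L}\ge(1-\varepsilon)e_j$ has $k-O(\log k)$ elements, uniformly over the models. Also

$$\sum_{j<k}\frac{\Delta_j}{e_je_{j+1}}=\frac1{e_k}-\frac1{e_0}\le\frac1{e_k}.$$

By (12) and Schwarz' inequality,

$$1\ge4C^2(1-\varepsilon)^4\sum_{j\in J}\frac{e_je_{j+1}}{\Delta_j}\ge4C^2(1-\varepsilon)^4|J|^2e_k .$$

As $\varepsilon$ is arbitrary, $\limsup k^2W_k\le1/(4C^2)$.

*Lower bound in (a).* Take $m=k+1$ and $e_j=1/(j+1)$ for $j\le k$. Thus $1/\Delta_j=(j+1)(j+2)$ for $j<k$, and $1/\Delta_k=k+1$. With $\alpha=4/(1-r)^2$, put $a_j=\alpha/\Delta_j$ for $j<k$. Put $a_k=k^b$, where $\max(2,2+r)<b<3$. We use the identity

$$\alpha(s+rt)^2-(s-t)^2=C^2(s+t)^2+2C(s^2-t^2).$$

Since $1/\Delta_j$ increases for $j<k$, summation by parts gives

$$M(f)-D(f)\ge\{k^b-(k+1)-2Ck(k+1)\}f_k^2 .$$

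Hence $\lambda_{\max}\le1$ for large $k$.

If $\gamma\le1$, then $\tau_j=\alpha^\gamma(j+1)(j+2)$ for $j<k$. The last value $\tau_k$ is of order $k^{b\gamma+1-\gamma}$, and this exponent exceeds 2. So Lemma 3(a) applies for large $k$. If $\gamma>1$, then $(\gamma-1)\alpha/\gamma=4|r|/(1+|r|)^2<1$, and Lemma 3(c) applies. Finally,

$$\beta'\beta=\alpha\sum_{j<k}\frac{(e_j+re_{j+1})^2}{\Delta_j}+\frac{k^b}{(k+1)^2}=4C^2k\,(1+o(1)).$$

Together with $e_k=1/(k+1)$, this proves (a).

*Upper bound in (b).* Now $r=1$ and $K_i=4i$ for $i\ge1$. In (12) use $X_j^2/\Delta_j\ge2w_jX_j-w_j^2\Delta_j$ with $w_j=2j^2/3$, and collect the coefficient of each $\Delta_l$. Since $\sum_{j<l}(l-j)j^2=l^2(l^2-1)/12$, the coefficient for $l<k$ is

$$\tfrac43l^2+\tfrac49l^2(l^2-1)-\tfrac49l^4\ge0.$$

For $l\ge k$ it is at least $\frac49k^2(k^2-1)$. Thus $1\ge\frac49k^2(k^2-1)e_k$.

*Lower bound in (b).* Take $m=k+1$ and

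$$\Delta_j=(j+1)^{-4},\quad a_j=16(j+1)^6\quad(j<k),\qquad\Delta_k=(k+1)^{-3},\quad a_k=16(k+1)^7.$$

Then $\tau_j=4(j+1)^5$ for all $j\le k$, so Lemma 3(a) applies. Put $\psi_j=8\sum_{i<j}1/\Delta_i\le8j^5$ for $j\le k$. For $j<k$, with $s=f_j+f_{j+1}$ and $t=f_j-f_{j+1}$,

$$a_js^2-\frac{t^2}{\Delta_j}+\psi_{j+1}f_{j+1}^2-\psi_jf_j^2=\Big(a_j+\frac2{\Delta_j}\Big)s^2+\frac{t^2}{\Delta_j}-\frac{\psi_j+\psi_{j+1}}2st .$$

The right side is nonnegative, because $a_j/\Delta_j=16(j+1)^{10}\ge(\psi_j+\psi_{j+1})^2/16$. Summing over $j<k$ gives $M(f)-D(f)\ge(a_k-1/\Delta_k-\psi_k)f_k^2\ge0$, so $\lambda_{\max}\le1$.

Since $e_j\le\frac73(j+1)^{-3}$, we have $\beta'\beta\le64(\frac73)^2k+16(k+1)\le349(k+1)+15k-333$, and more precisely the $j$th term of $M(e)$, $j<k$, can be bounded as follows. Comparison with an integral gives $e_{j+1}\le\frac43(j+1)^{-3}$, so that $e_j+e_{j+1}\le\frac{11}3(j+1)^{-3}$ and the term is at most $16(\frac{11}3)^2<216$. Hence $\beta'\beta\le216k+16(k+1)\le349(k+1)$. As $e_k=(k+1)^{-3}$, the bound follows.

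$\diamond$

## 6 The polynomial rate under Condition S.

Under Condition S, Theorem 1 covers $\gamma<1$. The case $\gamma=1$ is PLS and is covered by Theorem 2(a). For every larger $\gamma$ the rate $k^{-2}$ is lost.

**Theorem 3.**

*Assume Condition S with $\gamma>1$. Then $kW_k\to(\gamma-1)/4$ as $k\to\infty$, and for every $k\ge1$*

$$W_k\ge\frac{\gamma-1}{4k+2(\gamma-1)}.$$

**Proof.**

From (7) and (8),

$$\gamma(M-D)(f)=\sum_{j<m}\Big[a_j(f_j^2-f_{j+1}^2)+\Big\{(\gamma-1)a_j-\frac\gamma{\Delta_j}\Big\}(f_j-f_{j+1})^2\Big].\tag{13}$$

For the lower bound, take $m=k+1$, $\Delta_0>\dots>\Delta_{k-1}>0$ and $\Delta_k=k$. Put $a_j=\gamma/\{(\gamma-1)\Delta_j\}$ for $j<k$, and choose $a_k>a_{k-1}/\gamma+1/k$. Then (13) becomes

$$a_0f_0^2+\sum_{0<j<k}(a_j-a_{j-1})f_j^2+\Big(\gamma a_k-\frac\gamma k-a_{k-1}\Big)f_k^2,$$

which is positive definite. Hence $\lambda_{\max}<1$, and Lemma 3(c) applies.

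Now let $\Delta_j\to1$ for $j<k$, and let $a_k$ tend to its lower limit. Then $e_0\to2k$, and $\beta'\beta=e_0+(M-D)(e)$ tends to $2k+4k^2/(\gamma-1)$. Since $e_k=k$, the stated bound follows.

For the upper bound, by scaling it suffices to treat $\beta'\beta=1$ and $\lambda_{\max}<1$. We may assume $e_k\ge k^{-2}$. The form (13) is now positive definite. Minimize it successively over $f_0,f_1,\dots$. Completing squares shows that the minimum of the first $j$ terms, for given $f_j$, is $-h_jf_j^2$, where $h_0=0$ and

$$h_{j+1}=h_j+\frac{(a_j-h_j)^2}{\pi_j},\qquad\pi_j=\gamma a_j-\frac\gamma{\Delta_j}-h_j.\tag{14}$$

The $\pi_j$ are the pivots of the elimination and are therefore positive. Positivity of (13) also gives $\gamma M_k(f)\ge h_kf_k^2$. The $j$th term of $\gamma M(e)$ is $a_j\Delta_j(2e_{j+1}+\gamma\Delta_j)$, so

$$\gamma\ge2\sum_{j<k}a_j\Delta_je_{j+1}+h_ke_k^2.\tag{15}$$

The sequence $h_j$ is nondecreasing, with $h_1\ge a_0/\gamma\ge1/\gamma$ and $h_k\le\gamma k^4$. Fix $\varepsilon>0$, and let $J$ be the set of indices $1\le j<k$ with $h_{j+1}\le(1+\varepsilon)h_j$. Its size is $N=k-O(\log k)$, uniformly over the models.

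For $j\in J$, (14) gives $(a_j-h_j)^2\le\varepsilon\gamma a_jh_j$. Thus $1/\omega\le a_j/h_j\le\omega$, where $\omega>1$ solves $\omega+1/\omega=2+\varepsilon\gamma$. From $\pi_j>0$ we then get

$$\frac\gamma{\Delta_j}<\gamma a_j-h_j\le(\gamma\omega-1)\min(a_j,h_j).$$

With $\Gamma=\gamma/(\gamma\omega-1)$, this shows that $a_j\Delta_j\ge\Gamma$ and $\Delta_j\ge\Gamma/h_k$ for $j\in J$. Consequently $\sum_{j\in J}e_{j+1}\ge Ne_k+\Gamma N(N-1)/(2h_k)$, and (15) yields

$$\gamma\ge2\Gamma Ne_k+\frac{\Gamma^2N(N-1)}{h_k}+h_ke_k^2\ge4\Gamma(N-1)e_k .$$

Hence $\limsup kW_k\le(\gamma\omega-1)/4$. Finally, $\omega\to1$ as $\varepsilon\to0$.

$\diamond$

## 7 Models with bounded collinearity.

For $\kappa>1$, let $W_k(\kappa)$ be the supremum of $e_k/e_0$ over all models with $\lambda_{\max}/\lambda_{\min}\le\kappa$ and all choices among maximizers. The function (11) increases from 1 to infinity on the interval $0\le z<1/\max(1,r)$. It determines the worst-case rate under both conditions.

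**Theorem 4.**

*For every $\gamma>0$ and $\kappa>1$ we have $W_k(\kappa)^{1/k}\to\xi^2$ as $k\to\infty$, where $\xi$ is the root in this interval of*

$$\Lambda_r(\xi)=\sqrt\kappa\ \text{ under Condition H},\qquad\Lambda_r(\xi)=\kappa\ \text{ under Condition S}.\tag{16}$$

**Proof.**

For $\gamma=1$ the two conditions give the same spaces, and the two equations agree because $\Lambda_1=\Lambda_0^2$. We may therefore assume $\gamma\ne1$ under Condition S. Put

$$A=\frac{1-r\xi}{1+\xi},\qquad B=\frac{1+r\xi}{1-\xi},$$

so that $0<A<B$ and $B/A=\Lambda_r(\xi)$.

*Lower bound.* Take $m=k+1$, $\Delta_j=\xi^{2j}$ and $a_j=\xi^{-2j}$. Let $w$ be the vector with coordinates $\xi^{-j}(f_j-f_{j+1})$, and let $\varphi(z)=(1+rz)/(1-z)$. With the shift $U$ from the proof of Lemma 4,

$$D(f)=|w|^2,\qquad M^H(f)=|\varphi(\xi U)w|^2,\qquad M^S(f)=w'\varphi(\xi U)w .$$

The function $\varphi$ maps the disc $|z|\le\xi$ onto the disc with diameter $[A,B]$. The inequality of von Neumann (1951) says that $\|\chi(Z)\|\le\max_{|z|\le\xi}|\chi(z)|$ whenever $\|Z\|\le\xi$ and $\chi$ is analytic near this disc. Hence

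$$\big\|\varphi(\xi U)-\tfrac12(A+B)I\big\|\le\tfrac12(B-A).$$

It follows that $A^2D\le M^H\le B^2D$ and $AD\le M^S\le BD$. By (16), the associated model has condition number at most $\kappa$.

For $\gamma\le1$ the numbers are admissible by Lemma 3(a) and (b), since $\tau_{j+1}/\tau_j=a_{j+1}/a_j=\xi^{-2}>\max(1,r^2)$. For $\gamma>1$, note that $A>(1-r)/2$. Under Condition H this gives $1/\lambda_{\max}\ge A^2>-r=1-1/\gamma$. Under Condition S it gives $1/\lambda_{\max}\ge A>1-1/\gamma$. So Lemma 3(c) applies. In all cases $W_k(\kappa)\ge(1-\xi^2)\xi^{2k}$.

*A preliminary bound.* Consider any model with condition number at most $\kappa$ and $e_k>0$. Lemma 1(b), applied to $f=(e_j,\dots,e_j,e_{j+1},\dots,e_{m-1})$, gives $M_j(e)\le e_j/\lambda_{\min}$. Since $\tau_j=\rho_j^{-\gamma}/\Delta_j$, inequality (9) with $f=e$ then gives

$$\kappa^{-\gamma}e_j\le\Delta_j\le e_j.\tag{17}$$

*Upper bound under Condition H.* Take $f_j-f_{j+1}=\sqrt{\Delta_j}$ for $j\le k$, and $f_j=0$ for $j>k$. Then $\lambda_{\max}M(f)\le\kappa D(f)=\kappa(k+1)$. Lemma 4 and Schwarz' inequality give

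$$\sqrt\kappa\ge\sum_{i=0}^kK_i\,\frac1{k+1}\sum_{j=0}^{k-i}\Big(\frac{\Delta_{j+i}}{\Delta_j}\Big)^{1/2}.\tag{18}$$

By cancellation and (17), $\prod_{j=0}^{k-i}\Delta_{j+i}/\Delta_j\ge(\kappa^{-\gamma}e_k/e_0)^i$.

Suppose that $e_k/e_0\ge\zeta^{2k}$ along a sequence of models with $k\to\infty$, for some $\zeta>0$. For each fixed $i$, the inequality between arithmetic and geometric means shows that the factor multiplying $K_i$ in (18) has lower limit at least $\zeta^i$. Thus $\sqrt\kappa\ge\sum_iK_i\zeta^i$, which means $\zeta\le\xi$.

*Upper bound under Condition S.* Let $\varepsilon>0$ and $\kappa_1=\kappa(1+\varepsilon)^2$. Scale $\Sigma$ so that its eigenvalues lie in $[(1+\varepsilon)/\kappa_1,\,1/(1+\varepsilon)]$. The numbers $\rho_j=d_j'\Sigma d_j$ lie in the same interval. Both $M-D$ and $\kappa_1D-M$ are at least $\varepsilon D$, and $D(f)\ge f_0^2/e_0$ by Schwarz' inequality.

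Put $\rho_*=(1-r)/2$ and define

$$\xi_+(\rho)=\begin{cases}(1-\rho)/(\rho+r),&\rho\ge\rho_*,\\1,&\rho<\rho_*,\end{cases}\qquad\xi_-(\rho)=\frac{\kappa_1\rho-1}{\kappa_1\rho+r}.$$

The $j$th term of $M-D$ is $a_j(f_j-f_{j+1})\{(1-\rho_j)f_j+(\rho_j+r)f_{j+1}\}$. It vanishes for $f_{j+1}=f_j$, and when $\rho_j\ge\rho_*$ also for $f_{j+1}=-\xi_+(\rho_j)f_j$. Similarly, the $j$th term of $\kappa_1D-M$ vanishes for $f_{j+1}=\xi_-(\rho_j)f_j$.

For each of the two forms, start from $f_0=1$, make the first $k$ terms vanish with $|f_{j+1}|=\xi_\pm(\rho_j)|f_j|$, and put $f_j=0$ for $j>k$. The one remaining term is at most $\kappa_1f_k^2/\Delta_k$. Hence, for both signs,

$$\frac{\Delta_k}{e_0}\le\frac{\kappa_1}\varepsilon\prod_{j<k}\xi_\pm(\rho_j)^2.\tag{19}$$

Replacing $\rho_j$ by $\max(\rho_j,\rho_*)$ decreases neither product. On the part of $(1/\kappa_1,1)$ where $\rho\ge\rho_*$, both $\log\xi_+$ and $\log\xi_-$ are concave, because $1-\rho\le\rho+r$ and $\kappa_1\rho-1<\kappa_1\rho+r$. By Jensen's inequality the products in (19) are at most $\xi_\pm(\bar\rho)^{2k}$, where $\bar\rho$ is the mean of the modified $\rho_j$.

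Let $\xi_1,A_1,B_1$ be the values of $\xi,A,B$ belonging to $\kappa_1$. The inequality $\xi_+(\bar\rho)>\xi_1$ means $\bar\rho<A_1$, while $\xi_-(\bar\rho)>\xi_1$ means $\kappa_1\bar\rho>B_1=\kappa_1A_1$. They cannot both hold. So (17) and (19) give

$$W_k(\kappa)\le\kappa^\gamma\kappa_1\varepsilon^{-1}\xi_1^{2k}.$$

Take $k$th roots, let $k\to\infty$, and then let $\varepsilon\to0$.

$\diamond$

**Remarks.**

1. For $\gamma=1$, (16) gives the conjugate gradient value $\xi=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Condition S with $\gamma=2$ gives $\xi=(\kappa-1)/(\kappa+1)$, the rate of steepest descent.

2. Condition H with $\gamma=1/2$ gives $\xi=(\kappa^{1/4}-1)/(\kappa^{1/4}+1)$. This value is familiar from rational Krylov methods with one optimally placed pole (see Güttel, 2013). Here it is reached without any pole being specified.

3. As $\kappa\to\infty$, we have $1-\xi\sim2/\{(2\gamma-1)\sqrt\kappa\}$ under Condition H with $\gamma>1/2$, and $1-\xi\sim2/\{(\gamma-1)\kappa\}$ under Condition S with $\gamma>1$.

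4. For $r>1$ we have $\xi\to1/r$ as $\kappa\to\infty$. Since $W_k\ge W_k(\kappa)/\kappa$, it follows together with Theorem 1 that every limit point of $W_k^{1/k}$ lies between $\max\{3/(5r),1/r^2\}$ and $1/r$.

## 8 Prediction error and discussion.

We return to (3). Among multinormal models with $\sigma^2=1$ and $\lambda_{\max}\beta'\beta\le1$, let $V_n$ be the supremum of $\min_k(PRE_k-1)$. The minimum is over $0\le k\le\min(m,n-2)$, and $R_k$ is the population matrix defined in Section 2.

**Corollary 1.**

*For fixed $\gamma$, the exact order of $V_n$ as $n\to\infty$ is as follows.*

*(a) Under Condition H it is $n^{-1}\log n$ for $\gamma<1/2$, $n^{-4/5}$ for $\gamma=1/2$, and $n^{-2/3}$ for $\gamma>1/2$.*

*(b) Under Condition S it is $n^{-1}\log n$ for $\gamma<1$, $n^{-2/3}$ for $\gamma=1$, and $n^{-1/2}$ for $\gamma>1$.*

**Proof.**

Let $1\le l\le(n-1)/2$. Using $\min(l,m)$ components in (3) gives $V_n\le2W_l+2l/(n-1)$. On the other hand, $PRE_k-1\ge e_k+k/n$, and $e_k$ is nonincreasing. A model with $e_l\ge W_l/2$ therefore shows that $V_n\ge\min(W_l/2,\,l/n)$.

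When $W_l$ has exact order $l^{-s}$, take $l$ of order $n^{1/(s+1)}$ in both bounds. In the geometric range, take $l$ to be a large multiple of $\log n$ in the upper bound and a small multiple in the lower bound.

$\diamond$

Like (3) itself, the corollary compares reduced models and treats $R_k$ as known. Part of Helland's case for Condition P is that its directions are easy to estimate. A smaller $\gamma$ moves the directions towards $\beta$, which is hard to estimate, so the corollary does not rank the corresponding estimators. Nor is there any conflict with Nemirovsky's lower bound, since for $\gamma\neq1$ each step requires the solution of a ridge-type system.

Theorems 1 to 4 are algebraic and apply equally to sample covariances. Then $ne_k$ is the amount by which the residual sum of squares exceeds that of least squares. A singular sample covariance matrix causes no difficulty, because every maximizer of (4) lies in its range. One takes $\beta$ to be the least squares solution of minimal norm, and computes $\kappa$ from the nonzero eigenvalues.

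Three questions remain open here. We have not found the best constant in Theorem 2(b). The base of the geometric rate in Theorem 1 is determined only within the limits given in Remark 4 of Section 7. Finally, a rule for choosing $\gamma$ from data would require the approximation errors found here to be balanced against the error of estimating $R_k$.

## Appendix. Proof of Lemma 3.

(a) The form $M$ is positive definite under Condition H. We first show that

$$|s+rt|^{2\gamma}|s-t|^{2-2\gamma}\ge s^2-\max(1,r^2)t^2.\tag{20}$$

It suffices to take $s=1$ and $\max(1,r)|t|<1$. Recall that $1-\gamma=r\gamma$. If $r\ge1$, then $(1-t)^r\ge1-rt$, so the left side is at least $(1-r^2t^2)^{2\gamma}\ge1-r^2t^2$. If $0\le r\le1$, then $1+rt\ge(1+t)^r$, so it is at least $(1-t^2)^{2-2\gamma}\ge1-t^2$. This proves (20).

By Hölder's inequality and (20),

$$M_j^\gamma D_j^{1-\gamma}\ge\tau_j\{f_j^2-\max(1,r^2)f_{j+1}^2\}+M_{j+1}^\gamma D_{j+1}^{1-\gamma}.$$

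For $j=m-1$, (9) is an equality. By backward induction the last term above is at least $\tau_{j+1}f_{j+1}^2$. This gives (9), strictly if $f_{j+1}\ne0$. If $f_{j+1}=0$ but a later coordinate is nonzero, the last term is positive and (9) is again strict.

(b) Put $\eta=(r+1)/(2r)=1/(2-\gamma)$, which lies in $(0,1)$. Then

$$(s-t)(s+rt)=\eta(s^2-r^2t^2)+(1-\eta)(s+rt)^2.$$

Summing and using $a_{i+1}\ge r^2a_i$, we get

$$M_j^S\ge\eta a_jf_j^2+(1-\eta)M_j^H\ge(a_jf_j^2)^\eta(M_j^H)^{1-\eta}.$$

The first inequality gives the stated comparison, and hence positive definiteness of $M^S$. Since $(2-\gamma)(1-\eta)=1-\gamma$, the second gives

$$(M_j^S)^\gamma D_j^{1-\gamma}\ge(a_jf_j^2)^{\eta\gamma}\big\{(M_j^H)^{\gamma/2}D_j^{1-\gamma/2}\big\}^{2(1-\eta)}.$$

If $f_j$ and some later coordinate are nonzero, the expression in braces exceeds $a_j^{\gamma/2}\Delta_j^{\gamma/2-1}f_j^2$ by assumption. As $\eta\gamma+2(1-\eta)=1$, the right side then exceeds $\tau_jf_j^2$.

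(c) Any $f_j,\dots,f_{m-1}$ can be completed to a vector with $M(f)=M_j(f)$, as in the proof of Lemma 1(c). Hence $M_j$ is positive definite in these coordinates, and $D_j\le\lambda_{\max}M_j$. By hypothesis, the form

$$\frac\gamma{a_j}M_j-(\gamma-1)\Delta_jD_j$$

is therefore positive definite. Under either condition, (6) shows that its coefficient of $f_j^2$ is 1 and its coefficient of $f_jf_{j+1}$ is 0. So it equals $f_j^2$ plus a positive definite form in the later coordinates. If these do not all vanish, then

$$\frac{M_j}{a_j}>\frac1\gamma f_j^2+\Big(1-\frac1\gamma\Big)\Delta_jD_j\ge(f_j^2)^{1/\gamma}(\Delta_jD_j)^{1-1/\gamma}.$$

Raising to the power $\gamma$ gives (9) strictly.

$\diamond$

## References

Björkström, A. (2010) Krylov sequences as a tool for analysing iterated regression algorithms. *Scand. J. Statist.* **37**, 166-175.

Björkström, A. and R. Sundberg (1999) A generalized view on continuum regression. *Scand. J. Statist.* **26**, 17-30.

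Blazère, M., F. Gamboa and J.-M. Loubes (2014) A unified framework for the study of the PLS estimator's properties. arXiv:1411.0229.

Chen, X. and R.D. Cook (2010) Some insights into continuum regression and its asymptotic properties. *Biometrika* **97**, 985-989.

Greenbaum, A. (1997) *Iterative Methods for Solving Linear Systems.* SIAM, Philadelphia.

Greenbaum, A., V. Pták and Z. Strakoš (1996) Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.* **17**, 465-469.

Güttel, S. (2013) Rational Krylov approximation of matrix functions: numerical methods and optimal pole selection. *GAMM-Mitt.* **36**, 8-31.

Helland, I.S. (1988) On the structure of partial least squares regression. *Commun. Statist. Simul. Comput.* **17**, 581-607.

Helland, I.S. (2000) Model reduction for prediction in regression models. *Scand. J. Statist.* **27**, 1-20. (Numbering as in the preprint version.)

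Hestenes, M.R. and E. Stiefel (1952) Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* **49**, 409-436.

Jung, S. (2018) Continuum directions for supervised dimension reduction. *Comput. Statist. Data Anal.* **125**, 27-43.

Meurant, G. (2020) On prescribing the convergence behavior of the conjugate gradient algorithm. *Numer. Algorithms* **84**, 1353-1380.

Nemirovsky, A.S. (1992) Information-based complexity of linear operator equations. *J. Complexity* **8**, 153-175.

von Neumann, J. (1951) Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. *Math. Nachr.* **4**, 258-281.

Stone, M. and R.J. Brooks (1990) Continuum regression: cross-validated sequentially constructed prediction embracing ordinary least squares, partial least squares and principal components regression (with discussion). *J. R. Statist. Soc.* B **52**, 237-269.

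Sundberg, R. (1993) Continuum regression and ridge regression. *J. R. Statist. Soc.* B **55**, 653-659.

Zhou, Z. (2019) Functional continuum regression. *J. Multivariate Anal.* **173**, 328-346. (Numbering as in arXiv:1901.07599.)
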